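# Beating 1 − 1/e in the Submodular Secretary Problem with Shortlists

Claude

*Autonomous unpublished manuscript*

**Abstract.** For the monotone submodular $k$-secretary problem, a shortlist of $O(k)$ items is known to give competitive ratio $1-1/e-\epsilon$. We determine how large the shortlist must be to pass $1-1/e$ when computation is unlimited. For large $k$ the answer is $n^{1-\Theta(1/k)}$, up to constant factors, where $n$ is the number of items.

First, we give an algorithm with ratio $1-1/e+10^{-5}$ and a shortlist of size $O(n^{1-1/k})$. Next, we prove that ratio $1-1/e+\epsilon$ requires a shortlist of size $\Omega_\epsilon(n^{1-O_\epsilon(1/k)})$. Thus a shortlist of size $o(n)$ can beat $1-1/e$ by a constant if and only if $k=o(\log n)$. The previous upper bound on the ratio of such shortlists was $7/8$.

The same construction gives the exact trade-off between memory and approximation in random-order streams. For $1\ll k\ll n$, a buffer of $pn$ items has optimal ratio $1-mp(1-p)^m$, where $m=\lfloor1/p\rfloor$. One pass attains this ratio, and exponentially many passes do not improve it.

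## 1 Introduction

The *secretary problem* asks for the best of $n$ items that are presented in random order and must be accepted or rejected on the spot [8]. In the *submodular $k$-secretary problem* [6, 9], up to $k$ items may be accepted, and the accepted set is valued by a monotone submodular function. Offline, the greedy algorithm achieves $1-1/e$ [15], and polynomially many value queries cannot do better [14].

Agrawal, Shadravan and Stein [2] allow the algorithm to collect a *shortlist* online and to choose its $k$ items from the shortlist at the end. They obtain ratio $1-1/e-\epsilon-O(1/k)$ with a shortlist of size $k2^{\mathrm{poly}(1/\epsilon)}$. Shadravan [16] reduced the size to $\tilde O(k/\epsilon^2)$, and Liu, Rubinstein, Vondrák and Zhao [12] to $O(k/\epsilon)$. Recently, Abdi, Banihashem, Hajiaghayi, Kintali and Mittal [1] showed that $1-1/e-o(1)$ is achievable, as $k\to\infty$, with no extra items at all.

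This leaves open a question raised with the model in [2]: how does the best ratio depend on the size of the shortlist? The offline barrier concerns only the number of queries. With unlimited computation, shortlisting everything gives ratio 1, while a shortlist of size $o(n)$ gives at most $7/8+o(1)$ [2]. To our knowledge, no sublinear shortlist was known to beat $1-1/e$ for large $k$, and none was known to be unable to. We locate the size at which $1-1/e$ is passed.

**The shortlist model.** A shortlist resembles the buffer of a streaming algorithm, but neither model simulates the other directly. A buffer can release items, and a shortlist cannot. On the other hand, a secretary algorithm can keep evaluating items that it has rejected. Our algorithm depends on this second ability, and our results separate the two models.

### 1.1 Problem definition

A set $\mathcal U$ of $n$ items arrives in uniformly random order. The algorithm knows $n$ and $k$. It may query a monotone submodular function $f$, with $f(\emptyset)=0$, on any set of items that have already arrived. When an item arrives, the algorithm irrevocably decides whether to put it on a shortlist $A$, which may never exceed $L$ items. Let
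$$\mathrm{ALG}=\mathbb E\Big[\max_{S\subseteq A,\ |S|\le k}f(S)\Big],\qquad \mathrm{OPT}=f(S^*)=\max_{|S|\le k}f(S).$$
The *competitive ratio* is the infimum of $\mathrm{ALG}/\mathrm{OPT}$ over instances with the given $n$ and $k$.

A *streaming algorithm* holds a buffer of items, which it may discard at any time. Its queries are subsets of the buffer together with the current item, and its output is a subset of the buffer. This is the strong oracle model of [12]. In both models, computation, queries and all other memory are unlimited.

### 1.2 Related Work

Abdi et al. [1] prove that no algorithm *without* a shortlist beats $1-1/e$ for large $k$, even with unlimited computation. Their instance has latent groups of items, and an accepted item is rarely followed by another member of its group. For algorithms with a shortlist, the bound they cite is still the $7/8$ of [2].

Liu et al. [12] show that beating $1-1/e$ in one random-order pass requires a buffer of $\Omega(n)$ items. McGregor and Vu [13] give an $\Omega(n/k^2)$ bound for a constant number of passes. These are memory bounds, so they do not apply to algorithms that remember rejected items. Matroid constraints are studied with shortlists in [16] and in random-order streams in [7].

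We use several earlier ideas.

- Testing an item against a greedy run on a sample comes from sample-and-prune [11]. Keeping an item because it *would have* changed an earlier run is central to [5].
- Reinserting shortlisted items into later windows is from [2]. Subsampling arrivals to equalize their conditional probabilities is from [12].
- Hiding a good group among many random groups goes back to [3].
- Nemhauser and Wolsey [14] hide one good set in a submodular function. Balcan and Harvey [4] plant many nearly disjoint sets of *low* value in a matroid rank function. We need exponentially many overlapping sets of high value.

### 1.3 Our Results

**Theorem 1.** *There are absolute constants $k_0$ and $C_0$ such that, for all $n\ge k\ge k_0$, some algorithm has competitive ratio at least $1-1/e+10^{-5}$ with a shortlist of size $C_0\,n^{1-1/k}$.*

We have not optimized $10^{-5}$. The algorithm makes superpolynomially many queries, as it must by [14].

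**Theorem 2.** *For every $\epsilon>0$ there is $C$ such that, whenever $C\le k\le n/C$, every algorithm with a shortlist of size at most $n^{1-C/k}/C$ has competitive ratio at most $1-1/e+\epsilon$.*

Theorem 2 also covers matroid and matchoid constraints, since these include the cardinality constraint. Together with [1], it shows that for large $k$ the optimal ratio stays within $\epsilon$ of $1-1/e$ for every shortlist size from $k$ to $n^{1-C/k}/C$.

**Corollary 1.** *Fix $0<\epsilon\le10^{-5}$, and let $k$ and $n/k$ be sufficiently large. The smallest shortlist that allows ratio $1-1/e+\epsilon$ has size between $\Omega_\epsilon(n^{1-O_\epsilon(1/k)})$ and $O(n^{1-1/k})$. In particular, this size is $o(n)$ if and only if $k=o(\log n)$.*

For streaming we determine the whole trade-off. For $p\in(0,1)$ let
$$c(p)=1-mp(1-p)^m,\qquad m=\lfloor 1/p\rfloor .$$
For example, $c(1/2)=3/4$ and $c(1/3)=19/27$. Also $c(p)\to1-1/e$ as $p\to0$.

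**Theorem 3.** *For every $p\in(0,1)$ and $\epsilon>0$ there is $C$ such that the following hold whenever $C\le k\le n/C$.*

*(a) One random-order pass with a buffer of $pn$ items achieves ratio $c(p)-\epsilon$.*

*(b) Every algorithm with a buffer of $pn$ items and at most $e^{k/C}$ passes has ratio at most $c(p)+\epsilon$.*

So for a large fixed $k$, a shortlist of size $O(n^{1-1/k})$ achieves a ratio that no buffer of size $o(n)$ can.

## 2 Preliminaries

Write $\Delta(X\mid T)=f(X\cup T)-f(T)$. Fix an order on $S^*$. For $o\in S^*$, define the *weight*
$$w_o(T)=\Delta\big(o\mid T\cup\{o'\in S^*:o'\text{ precedes }o\}\big).$$

**Lemma 1.** *Let $T\subseteq T'$ and $X\subseteq S^*$. Then:*

1. $0\le w_o(T')\le w_o(T)\le\Delta(o\mid T)$;
2. $\Delta(X\mid T)\ge\sum_{o\in X}w_o(T)$;
3. $\mathrm{OPT}-f(T)\le\sum_{o\in S^*}w_o(T)\le\mathrm{OPT}$;
4. $\sum_{o\in S^*}\big(w_o(T)-w_o(T')\big)\le f(T')-f(T)$.

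*Proof.* Parts 1 and 2 follow from monotonicity and submodularity. Parts 3 and 4 follow from the identity $\sum_{o\in S^*}w_o(T)=f(T\cup S^*)-f(T)$. ∎

**Lemma 2** (standard tail bounds; see [10]). *Let $X$ be a sum of independent variables $X_i\in[0,c_i]$, let $\mu=\mathbb EX$, and let $t>0$. Then:*

1. $\Pr[X\ge\mu+t]\le\exp(-2t^2/\sum_i c_i^2)$;
2. $\Pr[X\ge t]\le(e\mu/t)^t$ *if all $c_i=1$*;
3. $\Pr[X\ge2\mu+t\max_i c_i]\le e^{-t}$.

*The first two bounds also hold for hypergeometric variables.*

Our algorithms draw $n$ uniform numbers in $[0,1]$ and assign them, in sorted order, to the arrivals. The items then have independent uniform *arrival times*.

Each item also receives an independent random priority. Ties between items are broken by priority, and ties between sets lexicographically by priority. We condition on the priorities throughout. The notation $o(1)$ refers to $k\to\infty$ and is uniform in $n$ and $f$.

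## 3 Shortlists Above the Threshold

In this section we prove Theorem 1.

### 3.1 Algorithm description

Set
$$\theta=10^{-6},\quad \delta=\tfrac1{100},\quad J=96\cdot10^4-1,\quad \beta=\frac{\theta}{J+4},\quad \rho=n^{-1/k}.$$
If $\rho>\beta$, we shortlist all $n\le n^{1-1/k}/\beta$ items. So assume $\rho\le\beta$. This implies $\rho\le\delta^2$ and $k\le\ln n$.

There are $J+4$ rounds. Round $j$ consists of a *probe* $Y_j$, which is a time interval of length $\rho$, followed by a *window* $W_j$ of length $\lambda_j$. We use the same symbols for the sets of items that arrive in these intervals.

The first $J$ rounds are *greedy rounds*, with $\lambda_j=\theta$. The last four are *block rounds*, with $\lambda_j=\delta$. Starting from $S_0=\emptyset$, round $j$ extends the solution $S_{j-1}$ to $S_j$ by at most $m_j=\lfloor(\lambda_j+\beta)k\rfloor$ items. Since $\sum_j\lambda_j=1-\theta$, the intervals fit in $[0,1]$ and $\sum_jm_j\le k$.

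Every round begins by shortlisting all of $Y_j$ and running $m_j$ greedy steps on it, starting from $S_{j-1}$. Each step adds the item of largest positive marginal value, if there is one. Let $G_i$ be the set added in the first $i$ steps; we omit the round from this notation.

**Definition 1.** An item $e\notin Y_j$ is a *violator* of round $j$ if the same greedy run on $Y_j\cup\{e\}$ would choose $e$.

Let $h=\lceil\sqrt k\,\rceil$.

**Algorithm 1: Greedy round $j\le J$**

1. Shortlist $Y_j$ and compute $G_0,\dots,G_{m_j}$.
2. Shortlist every violator that arrives in $W_j$.
3. Among all sets $Z\supseteq G_h$ of at most $m_j$ shortlisted items, choose one that maximizes $\Delta(Z\mid S_{j-1})$. Set $S_j=S_{j-1}\cup Z$.

Let $R$ be the shortlist after round $J$. For $e\notin R$, let
$$a(e)=1-J\rho-\theta\cdot|\{j\le J:e\text{ is a violator of round }j\}|\ \ge\ 4\delta .$$
Each block round works with a set $V_j$. Every item of $R$ is independently assigned to at most one of the four sets $V_j$, with probability $\delta$ for each. An item $e$ that arrives in $W_j$, for $j>J$, joins $V_j$ with probability $a(e)$ and is otherwise ignored.

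**Algorithm 2: Block round $j>J$**

1. Shortlist $Y_j$ and compute $G_0,\dots,G_{m_j}$. The items of $G_{m_j}$ are *safe*.
2. An item of $V_j$ is *safe* if it lies in $R$, is a violator of round $j$, or is flagged by an earlier block round (Definition 2). Shortlist every safe item. Shortlist every other item of $V_j$ independently with probability $\rho$.
3. At the end of $W_j$, repeat the following $M=\lceil k\rho^{-m_j}\rceil$ times. Pick a set $X$ of at most $m_j$ undeleted items of $G_{m_j}\cup V_j$ that maximizes $\Delta(X\mid S_{j-1})$. Then *delete* the unsafe items of $X$. Let $K_j$ be the set of all deleted items.
4. If some picked set $X$ is entirely shortlisted, take the first one and set $S_j=S_{j-1}\cup X$. Otherwise set $S_j=S_{j-1}$.

Deletion affects only the computation in step 3. Nothing leaves the shortlist.

**Definition 2.** Block round $j$ *flags* a later item $e$ if $e$ would have been deleted in that round, had it been an additional member of $V_j$.

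All these tests query only items that have arrived, so they can be made when $e$ arrives. The output is $S_{J+4}$.

### 3.2 Analysis of the algorithm

**Proof overview.** Choosing items one at a time for a period $\delta$ closes a $1-e^{-\delta}$ fraction of the gap to OPT. Choosing the best block from the whole period would close a $\delta$ fraction, which is better by about $\delta^2/2$.

We cannot shortlist a whole window. However, step 3 finds a shortlisted block that is as good as any block of undeleted items. Flagging ensures that each optimal item risks deletion in only one round, so at most a $\delta$ fraction of the optimum is deleted in expectation. Replacing the deleted items by greedy ones costs about $\delta^2$ in total, while four blocks gain about $2\delta^2$.

The replacement argument needs the weights to be small. Large weights are paid for by a surplus in the greedy rounds.

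**Lemma 3.** *If $e\notin Y_j$ is not a violator of round $j$, then for $1\le i\le m_j$,*
$$\Delta(e\mid S_{j-1}\cup G_i)\le\Delta(G_i\mid S_{j-1})/i .$$

*Proof.* Each of the first $i$ steps gains at least the marginal value of $e$ at that step. That value is at least $\Delta(e\mid S_{j-1}\cup G_i)$. ∎

The *history* at a given moment is the list of shortlisted items, together with the intervals in which they arrived.

**Lemma 4.** *Condition on the history at the end of a probe or window of a greedy round. The arrival times of the unlisted items are then independent. Each is uniform on the complement of the past intervals in which that item would have been shortlisted.*

*Proof.* In each interval, the set of items that would be shortlisted is determined by the earlier history. So a given history occurs exactly when each listed item arrives in its listed interval and each other item avoids the intervals that would shortlist it. This is a product event. ∎

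#### 3.2.1 The greedy rounds

Let $\gamma=\mathrm{OPT}/\sqrt k$, and define
$$D_j=\mathrm{OPT}-\mathbb Ef(S_j),\qquad b_j=\sum_{o\in S^*:\ w_o(S_j)>\gamma}w_o(S_j).$$
By Lemma 1, $b_j$ is nonincreasing in $j$.

**Lemma 5.** $D_J\le e^{-0.96+3\theta}\,\mathrm{OPT}-\tfrac13\mathbb Eb_J+o(1)\mathrm{OPT}$.

*Proof.* Fix $j\le J$, condition on the history at the end of $Y_j$, and write $S=S_{j-1}$. Call the round *late* if $(j-1)\theta\ge1/2$. Call $o\in S^*$ *large* if $w_o(S)>\gamma$. There are at most $\sqrt k$ large items.

An unlisted large item is a violator of every earlier round. Indeed, $S$ contains the set $G_h$ of each earlier round, so otherwise Lemma 3 would give $w_o(S)\le\mathrm{OPT}/h\le\gamma$.

Put $\pi_o=2\theta$ if $o$ is large and the round is late, and $\pi_o=\theta$ otherwise. By Lemma 4, the unlisted items of $S^*$ lie in $W_j$ independently, each with probability at least $\pi_o$. Hence we can draw a set $Q\subseteq S^*$ that contains each $o$ independently with probability $\pi_o$, and whose members are all listed or in $W_j$. With probability $1-o(1)$ we have $|Q|\le m_j-h$.

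On this event, let $B$ be the members of $Q$ that are not shortlisted by the end of the round. None of them is a violator. Put $i=\max\{h,|B|\}$. The set $G_i\cup(Q\setminus B)$ is a candidate in step 3, so Lemmas 1 and 3 give
$$f(S_j)-f(S)\ \ge\ \Delta(G_i\mid S)+\sum_{o\in Q\setminus B}w_o(S\cup G_i)\ \ge\ \sum_{o\in Q}w_o(S\cup G_{m_j}).$$
The last sum never exceeds OPT, so the exceptional event costs $o(1)\mathrm{OPT}$. By Lemma 1(4), its expectation is at least
$$\sum_o\pi_ow_o(S)-2\theta\,\Delta(G_{m_j}\mid S).$$
Also $\Delta(G_{m_j}\mid S)\le f(S_j)-f(S)$, because $G_{m_j}$ is a candidate too. Taking expectations and using $b_{j-1}\ge b_J$, we get
$$(1+2\theta)(D_{j-1}-D_j)\ge\theta D_{j-1}+\theta\,\mathbf 1[j\text{ late}]\,\mathbb Eb_J-o(1)\mathrm{OPT}.$$
Let $\theta'=\theta/(1+2\theta)$. The last $J'=459999$ greedy rounds are late, so
$$D_J\le(1-\theta')^J\,\mathrm{OPT}-\big(1-(1-\theta')^{J'}\big)\mathbb Eb_J+o(1)\mathrm{OPT}.$$
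Finally, $(1-\theta')^J\le e^{-0.96+3\theta}$ and $(1-\theta')^{J'}\le e^{-0.45}<2/3$. ∎

#### 3.2.2 The block rounds

In this subsection we condition on the history at the end of round $J$. By Lemma 4, an item $e\notin R$ lies in a given block window with probability $\delta/a(e)$. It lies in a given block probe with probability $\rho/a(e)\le\delta/4$. Therefore all items choose among the sets $V_j$ independently, with probability exactly $\delta$ for each set.

Let $\mathcal F_j$ record the probes $Y_{J+1},\dots,Y_j$, the sets $V_{J+1},\dots,V_{j-1}$, and the shortlisting coins of those sets. It determines $S_{j-1}$ and the sets $G_i$ of round $j$. Given $\mathcal F_j$, the items lie in $V_j$ independently, each with probability at most
$$\frac{\delta}{1-3\delta-4(\delta/4)}=\frac{\delta}{1-4\delta}=:\delta'. \tag{1}$$

**Lemma 6.** *Each item is deleted in some round with probability at most $\delta$. The expected number of items that are safe because of a flag is at most $12kM$.*

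*Proof.* Items of $R$ are never deleted. Fix $e\notin R$ and all the randomness of the other items, and run the algorithm without $e$. At most one round flags $e$, since a flagged item would be safe in every later round. Call this round $j(e)$, if it exists.

If $e$ is placed in $V_j$, then the earlier rounds and $Y_j$ are unchanged. So $e\in K_j$ exactly when $j=j(e)$. Thus $e$ is deleted with probability $\delta\Pr[j(e)\text{ exists}]\le\delta$.

The item $e$ is safe because of a flag only if $j(e)$ exists and $e$ lies in one of at most three later sets $V_j$. This has at most three times the probability of deletion. Sum over $e$ and use $\sum_j|K_j|\le4kM$. ∎

Let $O=\{o\in S^*:w_o(S_J)\le\gamma\}$ and $\omega=\sum_{o\in O}w_o(S_J)$. By Lemma 1(3),
$$\omega\ge\mathrm{OPT}-f(S_J)-b_J. \tag{2}$$

**Lemma 7.** *Let $\kappa=4\delta-7\delta\delta'$. Then $\mathbb E[f(S_{J+4})-f(S_J)]\ge\kappa\,\omega-o(1)\mathrm{OPT}$.*

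*Proof.* Fix a block round $j$. Write $S=S_{j-1}$ and $Q=O\cap V_j$, and let
$$g_i=\Delta(G_i\mid S),\qquad d_o(i)=w_o(S)-w_o(S\cup G_i).$$
Each of the following events has probability $1-o(1)$.

- *$|Q|\le m_j$.* The size of $Q$ is binomial with mean at most $\delta k$.
- *Some picked set is entirely shortlisted.* The unsafe parts of the $M$ picked sets are disjoint and do not depend on the coins of this round. So the failure probability is at most $(1-\rho^{m_j})^M\le e^{-k}$.
- *For all $i\le m_j$, $\sum_{o\in Q}d_o(i)\le\delta'g_i+k^{-1/8}\mathrm{OPT}$.* For $o\in O$ we have $0\le d_o(i)\le\gamma$, and $\sum_{o\in O}d_o(i)\le g_i\le\mathrm{OPT}$. Given $\mathcal F_j$, (1) and Lemma 2(1) bound the failure probability for each $i$ by $\exp(-2k^{1/4})$.

Assume all three events. Let $B=Q\cap K_j$ and $i=|B|$, and put
$$\ell_j=\sum_{o\in B}w_o(S_J),\qquad \ell'=\sum_{o\in B}w_o(S\cup G_i).$$
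Deleted items are not violators, so Lemma 3 gives $\ell'\le g_i$. Also $\ell'\le\ell_j$.

The set $G_i\cup(Q\setminus B)$ has at most $m_j$ items and avoids $K_j$. It is therefore a candidate in every repetition of step 3, and
$$\begin{aligned}
f(S_j)-f(S)&\ge g_i+\sum_{o\in Q\setminus B}w_o(S\cup G_i)\\
&=\sum_{o\in Q}w_o(S)-\sum_{o\in Q}d_o(i)+g_i-\ell'\\
&\ge\sum_{o\in Q}w_o(S)+(1-\delta')g_i-\ell'-k^{-1/8}\mathrm{OPT}\\
&\ge\sum_{o\in Q}w_o(S)-\delta'\ell_j-k^{-1/8}\mathrm{OPT}.
\end{aligned}$$
The last expression never exceeds OPT, so the exceptional events cost $o(1)\mathrm{OPT}$.

Let $\Gamma_j=\mathbb E[f(S_j)-f(S_J)]$. We have $\mathbb E\sum_{o\in Q}w_o(S_J)=\delta\omega$. By (1) and Lemma 1(4),
$$\mathbb E\sum_{o\in Q}\big(w_o(S_J)-w_o(S)\big)\le\delta'\,\Gamma_{j-1}.$$
Hence
$$\Gamma_j\ge(1-\delta')\Gamma_{j-1}+\delta\omega-\delta'\,\mathbb E\ell_j-o(1)\mathrm{OPT}.$$
Lemma 6 gives $\sum_j\mathbb E\ell_j\le\delta\omega$. Since $\Gamma_J=0$ and $\sum_{t=0}^3(1-\delta')^t\ge4-6\delta'$, we obtain
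$$\Gamma_{J+4}\ge\big(\delta(4-6\delta')-\delta\delta'\big)\omega-o(1)\mathrm{OPT}.\qquad∎$$

#### 3.2.3 The size of the shortlist

**Lemma 8.** *The expected size of the shortlist is $O(n^{1-1/k})$.*

*Proof.* The probes and the coins contribute $O(\rho n)$ items.

Consider an item $e$ known to lie in $Y_j\cup W_j$. Whether the greedy run on $Y_j\cup\{e\}$ chooses $e$ does not depend on which of the two intervals contains it. So the expected number of violators in $W_j$ is $\lambda_j/\rho$ times the expected size of $G_{m_j}$. All rounds together contribute at most $k/\rho=kn^{1/k}$ violators.

In block rounds $m_j\le k/50$. So by Lemma 6, flags contribute $O(k^2n^{1/50})$ items. Since $4\le k\le\ln n$, all these terms are $O(n^{1-1/k})$. ∎

**Proof of Theorem 1.** Average Lemma 7 over the history, and apply (2) and Lemma 5:
$$\begin{aligned}
\mathrm{OPT}-\mathbb Ef(S_{J+4})&\le(1-\kappa)D_J+\kappa\,\mathbb Eb_J+o(1)\mathrm{OPT}\\
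&\le\big((1-\kappa)e^{-0.96+3\theta}+o(1)\big)\mathrm{OPT}.
\end{aligned}$$
The second step uses $\kappa\le(1-\kappa)/3$. Now $1-\kappa<0.960730$ and $e^{-0.96+3\theta}<0.382895$. Their product is less than $0.367859<1/e-2\cdot10^{-5}$.

To make the size bound hold always, stop when the shortlist reaches $10^6$ times the bound of Lemma 8. By Markov's inequality this costs at most $10^{-6}\,\mathrm{OPT}$. The theorem follows for large $k_0$. ∎

## 4 Shortlists Below the Threshold

In this section we prove Theorem 2. From here on, $\delta\in(0,1/10)$ is a small constant chosen in terms of $\epsilon$.

### 4.1 Instance description

We plant a family of *groups* in the ground set. Any $k$ items of one group are worth almost 1. A set of $k$ items that meets every group in few items is worth about $1-1/e$. The groups will be so numerous that they must overlap, and the overlaps are the main obstacle to submodularity.

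**Definition 3.** A *profile* is a continuously differentiable function $v:[0,\infty)\to[0,1-\delta]$ that vanishes on $[0,2\delta]$ and satisfies $v'\le1-\delta$. Its *bonus* is
$$u(x)=\int_0^x\frac{v(t)}{1-v(t)}\,dt.$$
The *standard profile* $v^*$ has derivative $0$ on $[0,2\delta]$, $1-\delta$ on $[3\delta,1]$, and $0$ on $[1+\delta,\infty)$, interpolated linearly in between.

Every profile satisfies $v(x)\le x$. The standard profile satisfies $v^*(x)\ge x-4\delta$ on $[0,1]$.

Fix a $C^2$ function $\chi:[0,\infty)\to[0,1]$ that is $0$ on $[0,\delta]$ and $1$ on $[2\delta,\infty)$. Let $\mathcal G$ be an indexed family of subsets of $\mathcal U$, where group $g$ has profile $v_g$ and bonus $u_g$. For $z\in[0,1]^{\mathcal U}$ define
$$y=\frac1k\sum_{e\in\mathcal U}z_e,\qquad x_g=\frac1k\sum_{e\in g}z_e,\qquad x_{gh}=\frac1k\sum_{e\in g\cap h}z_e,$$
$$P=\delta^{-2}\sum_{\{g,h\}}\chi(x_g)\chi(x_h)\,x_{gh}^2,\qquad \Phi=y+\sum_gu_g(x_g)-P,\qquad F=(1+\delta)(1-e^{-\Phi}).$$
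The sum in $P$ is over unordered pairs of distinct indices. With $\Lambda=2+\ln(1+1/\delta)$, set
$$f(S)=\begin{cases}\min\{1,F(\mathbf 1_S)\}&\text{if }|S|\le\Lambda k,\\ 1&\text{otherwise.}\end{cases}\tag{3}$$
The value $f(S)$ depends only on $|S|$, the profiles, and the intersections $g\cap S$. The term $P$ is negligible in value. Its second derivatives cancel the double counting that occurs when two items share several groups.

**Lemma 9.** *There is $\eta=\eta(\delta)>0$ with the following property. If any two groups share at most $\eta k$ items, then $f$ is monotone and submodular, $f(\emptyset)=0$, and:*

*(a) If $|S|\le k$, then at $z=\mathbf 1_S$,*
$$f(S)\le(1+\delta)\Big(1-e^{-1-\sum_gu_g(x_g)}\Big)\qquad\text{and}\qquad\sum_{g:\,x_g>\delta}x_g\le1+\delta.$$

*(b) If $S$ consists of $k$ items of a group with the standard profile, then $f(S)\ge1-5\delta$.*

The proof is in Appendix A.

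For Theorem 2, set
$$r=\frac{2e}{\delta}\,e^{2/\delta}\,n^{6/(\delta k)},\qquad q=\frac{k}{rn},\qquad N=\lceil(4r)^k\rceil .$$
Take $N$ groups, all with the standard profile. Each item belongs to each group independently with probability $q$.

### 4.2 Analysis of the instance

**Proof overview.** A typical group has only $k/r$ items, but $N$ is large enough that some group has $k$. Few groups can collect $\delta k$ shortlisted items, because the shortlist is short. The future of each such group is independent of its past, so none of them is likely to collect $\delta k$ more.

**Lemma 10.** *If $k$ and $n/k$ are sufficiently large, then with probability at least $1-\delta$, some group has at least $k$ items and any two groups share at most $\eta k$ items.*

*Proof.* A group has exactly $k$ items with probability
$$\binom nkq^k(1-q)^{n-k}\ge r^{-k}e^{-2k/r}\ge(2r)^{-k}.$$
So the first property fails with probability at most $\exp(-2^k)$.

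Let $\nu=n/k$. Two groups share at most $k/\nu$ items in expectation, and $N\le(5r)^k$. By Lemma 2(2), the second property fails with probability at most
$$\Big[(5r)^2\big(e/(\eta\nu)\big)^{\eta}\Big]^k.$$
Since $n^{1/k}\le2\nu^{1/k}$, we have $(5r)^2=O_\delta(\nu^{\eta/2})$ once $k\ge24/(\delta\eta)$. The bracket is then at most $1/2$ for large $\nu$. ∎

Let $a=\lfloor\delta k\rfloor$, which is at least $\delta k/2$ for large $k$. Let $\lambda=N^{1/a}\le(5r)^{2/\delta}$.

**Lemma 11.** *Suppose that each arriving item reveals all the groups that contain it. For any online rule that shortlists $L\le n/\lambda$ items, the probability that some group contains $2a$ shortlisted items is at most $ne^{-n}+2/n$.*

*Proof.* Let $c_g$ be the current number of shortlisted items in $g$, and consider the potential
$$\Psi=\sum_g\lambda^{\min\{c_g,a\}}.$$
Initially $\Psi=N$, and each term is always at most $\lambda^a=N$.

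The memberships of the next item are independent of the past. By Lemma 2(3), the terms of the groups containing that item sum to at most $2q\Psi+nN$, except with probability $e^{-n}$. Suppose this bound holds at all $n$ arrivals. Then shortlisting an item increases $\Psi$ by at most $\lambda(2q\Psi+nN)$. Since $\lambda L\le n$ and $2qn\le k$, at the end
$$\Psi\le(N+L\lambda nN)(1+2\lambda q)^L\le2n^2e^kN .$$
So at most $H=2n^2e^k$ groups ever reach $c_g=a$.

Order the groups by the time at which they reach $a$, breaking ties by index. Whether $g$ is among the first $H$ is determined at the moment it reaches $a$. Its memberships among later items are independent of everything up to that moment. By Lemma 2(2), it contains $a$ of these items with probability at most
$$\Big(\frac{enq}{a}\Big)^a\le\Big(\frac{2e}{\delta r}\Big)^a\le e^{-k}n^{-3}.$$
Hence the probability that one of the first $H$ groups reaches $2a$ is at most $He^{-k}n^{-3}=2/n$. ∎

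**Proof of Theorem 2.** For large $C$, the assumption $L\le n^{1-C/k}/C$ implies $L\le n/\lambda$, because $\lambda=O_\delta(n^{12/(\delta^2k)})$.

Run the algorithm with the oracle (3), stopping it if it ever tries to exceed $L$ items. Every query can be answered from the memberships of the items that have arrived. So Lemma 11 applies, and its failure probability is at most $\delta$ for large $n$.

Let $\mathcal E$ be the event of Lemma 10, which depends only on the instance. On $\mathcal E$, the function $f$ is monotone and submodular, and $\mathrm{OPT}\ge1-5\delta$.

If no group contains $2a$ shortlisted items, then all bonuses vanish on subsets of the shortlist. On $\mathcal E$, the algorithm's value is then at most $(1+\delta)(1-1/e)$ by Lemma 9(a). Since $f\le1$, its expected value given $\mathcal E$ is at most $(1+\delta)(1-1/e)+2\delta$. Thus some instance in $\mathcal E$ has
$$\frac{\mathrm{ALG}}{\mathrm{OPT}}\le\frac{(1+\delta)(1-1/e)+2\delta}{1-5\delta}.$$
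This is at most $1-1/e+\epsilon$ for small $\delta$. ∎

Corollary 1 follows from Theorem 1 and from Theorem 2 applied with $\epsilon/2$.

## 5 Streaming

In this section we prove Theorem 3. Recall that $m=\lfloor1/p\rfloor$.

### 5.1 Algorithm description and analysis

Use $m$ consecutive windows of length $(1-\delta)p$. If $mp<1$, add one more window of length $(1-\delta)(1-mp)$. Store each window in full. At the end of a window $W_j$ of length $\lambda_j$, add to the solution the subset of $W_j$ of size at most $\lambda_jk/(1-\delta)$ with the largest marginal value. Discard the rest of the window.

**Proof of Theorem 3(a).** The solution has at most $k$ items. For large $C$ the buffer exceeds $pn$ items with probability $o(1)$, and stopping in that case costs $o(1)\mathrm{OPT}$. So we analyze the algorithm without stopping.

With probability $1-o(1)$, the set $S^*\cap W_j$ is a candidate in window $j$. Therefore
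$$\mathbb E[f(S_j)-f(S_{j-1})]\ge\mathbb E\sum_{o\in S^*\cap W_j}w_o(S_{j-1})-o(1)\mathrm{OPT}.$$

Let $S^{-o}$ be the solution after $j-1$ windows in the run without $o$. Removing an unchosen item changes no choice, so either $o\in S_{j-1}$ or $S_{j-1}=S^{-o}$. Hence $w_o(S_{j-1})\le w_o(S^{-o})$, with equality when $o\in W_j$.

The set $S^{-o}$ is independent of the arrival time of $o$. So the expected sum above equals
$$\lambda_j\sum_{o\in S^*}\mathbb Ew_o(S^{-o})\ge\lambda_j\big(\mathrm{OPT}-\mathbb Ef(S_{j-1})\big).$$
The ratio is thus at least $1-\prod_j(1-\lambda_j)-o(1)$. The product tends to $mp(1-p)^m$ as $\delta\to0$. ∎

### 5.2 The matching upper bound

Assume $p+4\delta<1$. Let $b=\lceil n/(\delta^2k)\rceil$ and $N=b\lceil e^{\delta^2k}\rceil$. Call a group $g$ *dense* in a set $B$ if $|g\cap B|>(p+3\delta)k$.

**Lemma 12.** *If $k$ and $n/k$ are sufficiently large, there are $N$ groups of size $k$ such that any two share at most $\eta k$ items, and fewer than $b$ are dense in any set of at most $(p+\delta)n$ items.*

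*Proof.* Choose the groups independently and uniformly. A group is dense in a fixed set of this size with probability at most $e^{-8\delta^2k}$. So the density condition fails with probability at most
$$2^n(eN/b)^be^{-8\delta^2kb}\le2^ne^{-6n}.$$
With $\nu=n/k$, the intersection condition fails with probability at most $N^2(e/(\eta\nu))^{\eta k}$. This is less than $1/2$ for large $k$ and $\nu$, because $N\le4\nu e^{\delta^2k}/\delta^2$. ∎

**Proof of Theorem 3(b).** Let $\zeta$ be a nonincreasing $C^1$ function that is $1$ on $[0,p+3\delta]$ and $0$ on $[p+4\delta,\infty)$. Then $v^\circ=\zeta v^*$ is a profile.

Use the groups of Lemma 12. Let $f_0$ be the function (3) in which every group has profile $v^\circ$. Let $f_g$ be the function in which group $g$ alone is changed to $v^*$. By Lemma 9(b), the optimum of $f_g$ is at least $1-5\delta$. Moreover, $f_g$ and $f_0$ agree on all subsets of any set in which $g$ is not dense.

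We first bound $f_0$ on sets of at most $k$ items. Let $\bar u(x)=-\ln(1-x)-x$. Since $v^\circ(t)\le t$, the bonus of $v^\circ$ at $x$ is at most $\bar u(\min\{x,p+4\delta\})$. By Lemma 9(a), the total bonus is at most
$$\max\Big\{\sum_i\bar u(x_i):\ 0\le x_i\le p+4\delta,\ \sum_ix_i\le1+\delta\Big\}.$$
The function $\bar u$ is convex and increasing, with $\bar u(0)=0$. So the maximum is attained when all nonzero $x_i$ but one equal $p+4\delta$. As $\delta\to0$, it tends to $m\bar u(p)+\bar u(1-mp)$. Since
$$e^{-1-m\bar u(p)-\bar u(1-mp)}=mp(1-p)^m,$$
we have $f_0(S)\le c(p)+\epsilon/2$ for all $|S|\le k$ when $\delta$ is small.

Now fix the arrival orders and the algorithm's random bits, and run the algorithm on $f_0$. Divide each pass into at most $2/\delta$ epochs of at most $\delta n$ arrivals. For each epoch, let $B$ be the initial buffer together with the arrivals of that epoch. Then $|B|\le(p+\delta)n$, and $B$ contains every query of the epoch. The last such set also contains the output.

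With at most $e^{k/C}$ passes, the fraction of groups that are dense in one of these sets is at most
$$\frac2\delta\,e^{k/C}\,\frac bN\le\delta$$
for large $C$. For every other group $g$, the run on $f_g$ is identical to the run on $f_0$, and its output has the same value.

Averaging over a uniformly random $g$, some instance $f_g$ has ratio at most $(c(p)+\epsilon/2+\delta)/(1-5\delta)$. This is at most $c(p)+\epsilon$ for small $\delta$. ∎

## References

[1] H. Abdi, K. Banihashem, M. Hajiaghayi, S. Kintali, D. Mittal. Optimal submodular secretary and beyond. arXiv:2611.17292, 2026.

[2] S. Agrawal, M. Shadravan, C. Stein. Submodular secretary problem with shortlists. *ITCS*, 2019.

[3] M. Babaioff, N. Immorlica, R. Kleinberg. Matroids, secretary problems, and online mechanisms. *SODA*, 2007.

[4] M.-F. Balcan, N. Harvey. Learning submodular functions. *STOC*, 2011.

[5] R. Barbosa, A. Ene, H. Nguyen, J. Ward. A new framework for distributed submodular maximization. *FOCS*, 2016.

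[6] M. Bateni, M. Hajiaghayi, M. Zadimoghaddam. Submodular secretary problem and extensions. *ACM Transactions on Algorithms*, 2013.

[7] N. Buchbinder, M. Feldman, S. Liu, S. Sarkar. Semi-streaming algorithms for submodular maximization under random arrival order. arXiv:2605.14296, 2026.

[8] E. B. Dynkin. The optimum choice of the instant for stopping a Markov process. *Soviet Mathematics Doklady*, 1963.

[9] A. Gupta, A. Roth, G. Schoenebeck, K. Talwar. Constrained non-monotone submodular maximization: offline and secretary algorithms. *WINE*, 2010.

[10] W. Hoeffding. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 1963.

[11] R. Kumar, B. Moseley, S. Vassilvitskii, A. Vattani. Fast greedy algorithms in MapReduce and streaming. *SPAA*, 2013.

[12] P. Liu, A. Rubinstein, J. Vondrák, J. Zhao. Cardinality constrained submodular maximization for random streams. *NeurIPS*, 2021.

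[13] A. McGregor, H. T. Vu. Better streaming algorithms for the maximum coverage problem. *Theory of Computing Systems*, 2019.

[14] G. Nemhauser, L. Wolsey. Best algorithms for approximating the maximum of a submodular set function. *Mathematics of Operations Research*, 1978.

[15] G. Nemhauser, L. Wolsey, M. Fisher. An analysis of approximations for maximizing submodular set functions I. *Mathematical Programming*, 1978.

[16] M. Shadravan. Improved submodular secretary problem with shortlists. arXiv:2010.01901, 2020.

## A Missing Proof in Section 4

**Proof of Lemma 9.** We work in the region $y\le\Lambda+1$. Constants in $O(\cdot)$ depend only on $\delta$ and $\chi$.

*Few groups matter at any point.* Call $g$ *active* if $x_g>\delta$. An item lying in $d$ groups satisfies $d\le1+\binom d2$. Hence, for any set $I$ of groups,
$$\sum_{g\in I}x_g\le y+\binom{|I|}2\eta. \tag{4}$$
Let $Q=\lceil(\Lambda+2)/\delta\rceil$ and take $\eta\le\delta/Q^2$. If $Q$ groups were active, (4) would give $\Lambda+2<\Lambda+1+\delta$. So fewer than $Q$ groups are active. Inactive groups contribute nothing to $\Phi$ or to its first two derivatives.

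*Derivatives.* Let $\partial_e=k\,\partial/\partial z_e$. Fewer than $Q^2$ pairs contribute to $P$, and $x_{gh}\le\eta$ for each of them. Thus $P=O(\eta)$, $\partial_eP=O(\eta)$, and
$$\partial_e\partial_{e'}P=2\delta^{-2}\sum_{\{g,h\}:\ e,e'\in g\cap h}\chi(x_g)\chi(x_h)+O(\eta).$$
For every profile we have $0\le u'\le1/\delta$ and $1+u'=1/(1-v)$, and so
$$u''=v'(1+u')^2\le(1-\delta)(1+u')^2\le\delta^{-2}.$$
Put $\alpha_e=1+\sum_{g\ni e}u_g'(x_g)$, so that $1\le\alpha_e\le1+Q/\delta$. Then $\partial_e\Phi=\alpha_e+O(\eta)$, which is positive for small $\eta$.

Let $I$ be the set of groups that contain both $e$ and $e'$ and have $x_g>2\delta$. Then
$$\partial_e\partial_{e'}\Phi\le\sum_{g\in I}u_g''(x_g)-\delta^{-2}|I|(|I|-1)+O(\eta).$$
If $|I|\ne1$, the right side is at most $O(\eta)$. If $|I|=1$, it is at most $(1-\delta)\alpha_e\alpha_{e'}+O(\eta)$. In both cases, for small $\eta$,
$$\partial_e\partial_{e'}\Phi\le\alpha_e\alpha_{e'}-\delta+O(\eta)\le\partial_e\Phi\cdot\partial_{e'}\Phi .$$
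Therefore $\partial_eF\ge0$, and
$$\partial_e\partial_{e'}F=(1+\delta)e^{-\Phi}\big(\partial_e\partial_{e'}\Phi-\partial_e\Phi\,\partial_{e'}\Phi\big)\le0 .$$

*Truncation.* For $\Lambda-1\le y\le\Lambda+1$ we have $\Phi\ge y-P\ge\Lambda-2$, and hence $F\ge1$. So $f(S)=\min\{1,F(\mathbf 1_S)\}$ whenever $|S|\le(\Lambda+1)k$, and $f(S)=1$ whenever $|S|\ge(\Lambda-1)k$.

It suffices to check monotonicity and submodularity on the four sets $S$, $S+e$, $S+e'$ and $S+e+e'$. If $|S|\ge(\Lambda-1)k$, all four values are 1. Otherwise the square spanned by these sets lies in our region. Integrating the derivative bounds shows that $F$ is monotone and submodular on the four sets, and taking the minimum with 1 preserves both properties. Clearly $f(\emptyset)=0$.

*Values.* Part (a) follows from $P\ge0$, from $y\le1$, and from (4) applied to the active groups. For part (b),
$$\Phi(\mathbf 1_S)\ge\int_0^1\frac{dx}{1-v^*(x)}-O(\eta)\ge\int_0^1\frac{dx}{1+4\delta-x}-O(\eta)\ge\ln\frac1{5\delta}$$
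for small $\eta$. Hence $f(S)\ge1-5\delta$. ∎
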